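\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\L{\mathbb L}
\def\W{\mathcal W}\def\Z{\mathcal Z}\def\d{\,\mathrm d}
\def\CLS{C_{\mathrm{LS}}}\def\AVaR{\mathrm{AVaR}}
\def\Var{\mathrm{Var}}\def\Cov{\mathrm{Cov}}\def\eps{\varepsilon}

\begin{document}
\title{Langevin dynamics for additive non-convex portfolios:\\ dimension-free convergence and the Lebesgue property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Langevin dynamics which minimizes a law invariant convex risk measure of the average of $d$ bounded, possibly non-convex payoffs, each with its own decision variable. The confinement is Gaussian and the inverse temperature is proportional to $d$. For payoffs with two bounded derivatives, we prove that a log-Sobolev inequality holds uniformly in $d$, at every temperature and payoff size, if and only if the risk measure has the Lebesgue property. For $q$-regular risk measures, bounded Lipschitz payoffs suffice and the constant is explicit. For the average value at risk at level $u$ and a fixed low temperature, the worst constant grows polynomially in $1/(1-u)$. The risk measure need not be differentiable. The main new tool is an entropy inequality for product measures tilted by a convex Lipschitz function of a sum of bounded vectors. For smooth payoffs, we deduce error bounds independent of $d$ for a stochastic gradient Langevin estimator of the minimal risk.
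\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 91G70 $\cdot$ 60J60 $\cdot$ 60E15 $\cdot$ 90C26

\section{Introduction}
A firm which holds many instruments has to choose their notionals, strikes and retention levels together, because its capital requirement is computed on the aggregate loss. Following Artzner, Delbaen, Eber and Heath \cite{ADEH} and F\"ollmer and Schied \cite{FS}, we model this requirement by a risk measure. Random variables stand for losses.

\begin{definition}
A (law invariant convex) risk measure is a convex increasing map $\rho:\L^\infty\to\R$ such that $\rho(0)=0$, $\rho(X+m)=\rho(X)+m$ for $m\in\R$, and $\rho(X)$ depends only on the law of $X$. It has the Lebesgue property if $\rho(X_n)\to\rho(X)$ whenever $(X_n)$ is uniformly bounded and $X_n\to X$ almost surely.
\end{definition}

Let $f(r,S)$ be the loss produced by a decision $r$ and risk factors $S$. When $f$ is not convex in $r$, gradient methods for $\inf_r\rho(f(r,S))$ can stop at local minima. Adding Gaussian noise to the gradient leads to stochastic gradient Langevin dynamics (SGLD), for which Raginsky, Rakhlin and Telgarsky \cite{RRT} proved global guarantees. Sabanis and Zhang \cite{SZ} applied SGLD to the average value at risk (AVaR). Chu and Tangpi \cite{CT} proposed it for general risk measures, with the aim of obtaining rates which do not deteriorate as the portfolio grows.

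Whether this aim can be reached depends on the time which the dynamics needs to approach equilibrium. In \cite{CT} this time comes from a contractivity hypothesis in the sense of Eberle \cite{Eb}, and its dependence on the dimension is not quantified. Ding, Sabanis and Zhang \cite{DSZ} treat the AVaR of a linear portfolio with softmax weights. Their contraction time is independent of the number $d$ of assets at a fixed temperature, while their excess risk bound asks for an inverse temperature of order at least $d$. At such temperatures, general non-convex problems have relaxation times exponential in $d$.

In this work we determine the risk measures for which this obstruction disappears when the loss is an average of $d$ bounded instruments, each with its own decision variable. The instruments may be non-convex and arbitrarily dependent. For payoffs with two bounded derivatives, the log-Sobolev constant is bounded in $d$, for all temperatures and payoff sizes, exactly when $\rho$ has the Lebesgue property. Otherwise it can exceed $2^d$ (Theorem \ref{thm:leb}). For the $q$-regular risk measures of Bartl and Tangpi \cite{BT}, which are those considered in \cite{CT}, we obtain an explicit constant for payoffs which are only bounded and Lipschitz (Theorem \ref{thm:reg}).

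These results also bear on mean-field Langevin dynamics with a convex energy. Building on Chen, Ren and Wang \cite{CRW}, log-Sobolev inequalities uniform in the number of particles were proved by Kook et al.\ \cite{Kook}, Wang \cite{Wang}, and Chewi, Nitanda and Zhang \cite{CNZ}. See Monmarch\'e \cite{Mon} for later developments. The works \cite{Kook,Wang,CNZ} are the closest to ours. They require a bound on the second variation of the energy, which fails already for AVaR. Smoothing the energy does not reduce our results to their theorems: the Gibbs measure tolerates only an error of order $1/d$, and the second variation is then of order $d$. To our knowledge, Theorem \ref{thm:reg} is the first such inequality, at arbitrary temperature, for general convex losses which are merely Lipschitz.

As in \cite{Kook,CNZ}, we reduce the problem to covariance bounds for tilted measures. For this reduction we use the localization argument of Chen and Eldan \cite{CE}. In \cite{Kook,CNZ} the covariance is bounded by showing that the Gibbs measure is at bounded relative entropy from a product measure. We make no such comparison. Instead, we merge two measures into a third one, coordinate by coordinate, so that the gain in entropy is quadratic and the loss in energy is linear in the same quantity. This coupling builds on Marton's proof of convex concentration \cite{Ma} and on the barycentric costs of Gozlan, Roberto, Samson and Tetali \cite{GRST}. For general risk measures we combine a regularization of the dual representation with the Bochner argument used by Wang \cite{Wang}.

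Section \ref{sec:main} contains the model and the results. Regular risk measures are treated in Section \ref{sec:reg}, general ones in Section \ref{sec:leb}, and the algorithm in Section \ref{sec:alg}.

\medskip\noindent\textbf{Notations:} The probability space is standard and atomless, $\|\cdot\|_q$ is the norm of $\L^q$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\gamma$ for the standard Gaussian measure, $\W_p$ for the Wasserstein distance, $H(Q|\mu)$ for the relative entropy and $I(Q|\mu)=\int\|\nabla\log\frac{\mathrm dQ}{\mathrm d\mu}\|^2\d Q$ for the Fisher information. The log-Sobolev constant $\CLS(\mu)$ is the least constant with $2H(Q|\mu)\le\CLS(\mu)I(Q|\mu)$ for all $Q$. The $i$-th marginal of $Q$ is $Q_i$, and $x_{-i}=(x_j)_{j\ne i}$. The letters $c,C$ denote positive universal constants unless we say otherwise.

\section{Approximation technique and main results}\label{sec:main}
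Let $S$ take values in a Polish space, let $r=(r_1,\dots,r_d)\in(\R^k)^d$, and put
\[
f(r,S):=\frac1d\sum_{i=1}^df_i(r_i,S),\qquad L(r):=\rho(f(r,S)).
\]
\begin{assumption}\label{ass}
The functions $f_i$ are measurable, and for all $i$ and $s$:\\
$(i)$ $f_i(\cdot,s)$ is $B$-Lipschitz and $|f_i|\le B$;\\
$(ii)$ $f_i(\cdot,s)$ is twice continuously differentiable and $\|\nabla^2f_i(\cdot,s)\|\le B$.
\end{assumption}
A fixed bounded liability can be added to every $f_i$. Since convexity is not required, box constraints can be imposed by substituting $\sin x$ for each coordinate $x$. The $f_i$ may also be the bounded neurons of a two-layer hedging network.

\subsection{Convergence of the Langevin dynamics}
For $\lambda>0$, the diffusion $\mathrm dX_t=-(\lambda d\,\nabla L(X_t)+X_t)\d t+\sqrt2\d W_t$ has the invariant measure
\[
\mu(\mathrm dr)\propto e^{-\lambda dL(r)}\gamma(\mathrm dr),
\]
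and the relative entropy of its law decays at rate $2/\CLS(\mu)$. The factor $d$ is the natural one for optimization: when $\rho=\E$, it makes each instrument feel the inverse temperature $\lambda$. Enlarging $B$ if necessary, we assume throughout that
\[
\Lambda:=\lambda B\ge1.
\]
The usual perturbation argument only gives $\CLS(\mu)\le e^{2\Lambda d}$. Let $C_\rho(B,\lambda)$ be the supremum of $\CLS(\mu)$ over all $d$, $k$, $S$ and all payoffs satisfying Assumption \ref{ass}. Define
\[
p_\rho(a):=\sup\{\P(E):\rho(a1_E)\le1\}.
\]
This is the largest probability of a loss of size $a$ that one unit of capital can cover. Our first main result shows that it governs the relaxation time.

\begin{theorem}\label{thm:leb}
A risk measure $\rho$ satisfies $C_\rho(B,\lambda)<\infty$ for all $B,\lambda$ if and only if it has the Lebesgue property. More precisely:\\
$(i)$ There are $a,b\ge1$, depending only on $B$ and $\lambda$, such that $C_\rho(B,\lambda)\le(2/p_\rho(a))^{b}$.\\
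$(ii)$ For $a\ge1$ and $\lambda\ge10$ we have $C_\rho(18a,\lambda)\ge1/(24a\,p_\rho(a))$.\\
$(iii)$ If the Lebesgue property fails, there is $B$ such that, for every large $d$, some payoffs satisfying Assumption \ref{ass} with $k=1$ have $\CLS(\mu)\ge2^d$ for all $\lambda\ge10$.
\end{theorem}

\subsection{Regular risk measures and the average value at risk}
Following \cite{BT}, $\rho$ is $q$-regular, $q>1$, if $\sup_n\rho(X^*\wedge n)<\infty$, where $\P(X^*\ge t)=t^{-q}$ for $t\ge1$. After replacing $q$ by $q\vee2$, this implies (Lemma \ref{lem:qreg}) that for some $K\ge1$
\begin{equation}\label{R}
|\rho(X)-\rho(Y)|\le\min\{\|X-Y\|_\infty,\ K\|X-Y\|_q\}\quad\text{if }\|X\|_\infty,\|Y\|_\infty\le B.
\end{equation}

\begin{theorem}\label{thm:reg}
Let $\rho$ be any convex functional satisfying \eqref{R} with $q\ge2$ and $K\ge1$. Under Assumption \ref{ass}$(i)$, for all $d$ and $k$,
\begin{equation}\label{eq:reg}
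\CLS(\mu)\le\exp\big(CqK^2\Lambda^3\log(2\Lambda)\big).
\end{equation}
\end{theorem}

Neither monotonicity nor law invariance is needed here. For example, $\rho(X)=\E[\ell(X,S)]$ is covered with $q=2$ and $K=1$ whenever $\ell(\cdot,s)$ is convex and $1$-Lipschitz, as are the hinge and absolute losses. For Lipschitz payoffs, regularity cannot be replaced by the Lebesgue property, see Remark \ref{rem:lip}.

Recall that $\AVaR_u(X)=\sup\{\E[ZX]:0\le Z\le\frac1{1-u},\ \E[Z]=1\}$.
\begin{corollary}\label{cor:avar}
For $u\in[1/2,1)$ and $\lambda\ge130$,
\[
(1-u)^{-c\lambda^2}\le C_{\AVaR_u}(1,\lambda)\le(1-u)^{-C\lambda^3\log\lambda}.
\]
\end{corollary}
The dependence on $1/(1-u)$ is thus polynomial, and the bound $e^{2\lambda}$ for a single instrument does not extend to portfolios. We do not determine the exact power of $\lambda$.

Theorem \ref{thm:reg} rests on the next inequality. We write $J(P,P')=\frac12H(P|\frac{P+P'}2)+\frac12H(P'|\frac{P+P'}2)$ for the Jensen--Shannon divergence.

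\begin{theorem}\label{thm:key}
Let $\nu=\nu_1\otimes\dots\otimes\nu_d$ be a product of probability measures on Polish spaces and let $q\ge2$. Let $\phi_i$ be measurable maps into $\L^q$ with $\|\phi_i(x)-\phi_i(x')\|_q\le D$ for all $x,x'$. Let $\Phi$ be convex and $K$-Lipschitz on a closed convex subset of $\L^q$ containing all sums $\sum_i\phi_i(x_i)$, and let $\pi\propto e^{-\Phi(\sum_i\phi_i(x_i))}\nu$. Then all probability measures $Q^+,Q^-$ satisfy
\begin{equation}\label{key}
\Big(\sum_{i=1}^dJ(Q_i^+,Q_i^-)\Big)^{1/2}\le\Big(\frac{H(Q^+|\pi)+H(Q^-|\pi)}2\Big)^{1/2}+\eps
\end{equation}
with $\eps=KD\sqrt{2(q-1)}$.
\end{theorem}

Since no continuity of $\phi_i$ is required, the theorem also applies to indivisible positions.

\begin{corollary}\label{cor:gibbs}
Let $\rho$ be as in Theorem \ref{thm:reg}, let $A$ be a finite set, and let the $f_i$ be measurable with $|f_i|\le B$. Let $\pi\propto e^{-\lambda dL}$ on $A^d$. There is $b$, depending only on $q,K,\Lambda$ and $|A|$, such that for every function $g$
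\[
\Var_\pi(g)\le b\,d^{\,b}\sum_{i=1}^d\E_\pi[\Var_\pi(g\,|\,r_{-i})].
\]
Hence the single-site Gibbs sampler has relaxation time polynomial in $d$ at every fixed temperature.
\end{corollary}

\subsection{Approximation of general convex risk measures}
We now estimate $\overline\rho(f):=\inf_rL(r)$ from samples of $S$. For $x\in\R^N$, let $\rho_N(x)$ be the risk of a random variable with law $\frac1N\sum_p\delta_{x^p}$. The function $\rho_N$ is convex and its subgradients are probability vectors. Put
\[
e_N:=\sup_{\|X\|_\infty\le B}\E\big|\rho_N(X^1,\dots,X^N)-\rho(X)\big|,
\]
where the $X^p$ are independent copies of $X$.

Let $S_m^p$ be copies of $S$ and let $X_0,\xi_0,\xi_1,\dots$ have law $\gamma$, all of them independent. At step $m$, form $x_m:=(f(X_m,S_m^p))_{p\le N}$, select $w_m\in\partial\rho_N(x_m)$ as a measurable function of $x_m$, and set
\begin{equation}\label{sgld}
X_{m+1}=X_m-h(G_m+X_m)+\sqrt{2h}\,\xi_m,\qquad G_{m,i}:=\lambda\sum_{p=1}^Nw_m^p\nabla f_i(X_{m,i},S_m^p).
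\end{equation}
After $M$ steps, the estimator is $\widetilde\rho(f):=\rho_N(x_M)$.

\begin{theorem}\label{thm:alg}
Let $\rho$ be a risk measure with the Lebesgue property and let Assumption \ref{ass} hold. Suppose that $\overline\rho(f)=\inf\{L(r):\|r\|^2\le R^2d\}$. There is $C_*\ge1$, depending only on $\rho,B,\lambda$, such that for $0<h\le1/(2\Lambda)$ and $t=Mh$, both $\E|\widetilde\rho(f)-\overline\rho(f)|$ and $\E[L(X_M)]-\overline\rho(f)$ are at most
\[
3e_N+\frac{R^2+k\log(e\Lambda)}\lambda+3Be^{-t/(12C_*)}+16B\sqrt{C_*(k+\Lambda^2)h}.
\]
Moreover $e_N\to0$. If \eqref{R} holds with $q\ge2$, then $e_N\le2KBN^{-1/(2q)}$ and $C_*$ can be taken to be the right hand side of \eqref{eq:reg}.
\end{theorem}

No term depends on $d$. For fixed $q,K,B,k,R$, accuracy $\eps$ is reached with batches of size $O(\eps^{-2q})$ and $\exp(O(\eps^{-3}\log^4(1/\eps)))$ steps. The bound on the number of steps is therefore uniform in the size of the portfolio, but it is not polynomial in $1/\eps$.

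\begin{remark}
In \cite{CT}, the minima of $\AVaR_u$ are computed separately for each $u$ and then combined through Kusuoka's representation. This lets the portfolio depend on $u$, and in general it yields only a lower bound for $\overline\rho(f)$. For instance, take a uniform sign $S$, $f(r,S)=r(S-\frac12)$ with $r\in[0,1]$, and $\rho=\frac12\E+\frac12\AVaR_{1/2}$. Then $L\equiv0$, while the two separate minima average to $-\frac14$. For this reason \eqref{sgld} runs a single chain on $\rho$ itself.
\end{remark}

\section{Rates for regular risk measures}\label{sec:reg}
\subsection{Preliminaries}
We use four known facts about functional inequalities. For (F1), (F2) and (F4), see \cite{BGL}.
\begin{itemize}
\item[(F1)] If $V$ is $\alpha$-strongly convex and $\pi\propto e^{-V}$, then $\CLS(\pi)\le1/\alpha$. If $\pi'\propto e^{-\psi}\pi$ for any $\pi$, then $\CLS(\pi')\le e^{\sup\psi-\inf\psi}\CLS(\pi)$.
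\item[(F2)] We have $\Var_\pi(g)\le\CLS(\pi)\int\|\nabla g\|^2\d\pi$ and $\W_2^2(Q,\pi)\le2\CLS(\pi)H(Q|\pi)$.
\item[(F3)] If $\psi$ is $\ell$-Lipschitz and $\pi\propto e^{-\psi}\gamma$, then $\CLS(\pi)\le e^{\ell^2+4\ell}$ \cite[Theorem 1.4]{BP}.
\item[(F4)] Let $\pi\propto e^{-V}$ with $V\in C^2$. The Poincar\'e inequality holds with constant $1/\kappa$ if and only if $\int(\|\nabla^2g\|_{\mathrm{HS}}^2+\nabla g\cdot\nabla^2V\nabla g)\d\pi\ge\kappa\int\|\nabla g\|^2\d\pi$ for all $g\in C_c^\infty$.
\end{itemize}

Every risk measure is $1$-Lipschitz on $\L^\infty$, satisfies $\rho(\E[X|\mathcal G])\le\rho(X)$ for each sub-$\sigma$-field $\mathcal G$, and has the representation $\rho(X)=\sup_Z(\E[ZX]-\beta(Z))$; see \cite{FS,JST}. Here $Z$ runs over probability densities and $\beta(Z):=\sup_X(\E[ZX]-\rho(X))\ge0$. If $\|X\|_\infty\le B$, densities with $\beta(Z)>3B$ do not contribute. Thus, with $\Z:=\{Z:\beta(Z)\le3B\}$ and $\|X\|_\infty,\|Y\|_\infty\le B$,
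\begin{equation}\label{dual}
\rho(X)=\sup_{Z\in\Z}\big(\E[ZX]-\beta(Z)\big),\qquad|\rho(X)-\rho(Y)|\le\sup_{Z\in\Z}\E[Z|X-Y|].
\end{equation}

\begin{lemma}\label{lem:qreg}
A $q$-regular risk measure satisfies \eqref{R} with $K=3B+\sup_n\rho(X^*\wedge n)$.
\end{lemma}
\begin{proof}
Let $U\ge0$ be bounded with $\|U\|_q\le1$. By Markov's inequality, $U$ is stochastically dominated by $X^*\wedge n$ for large $n$. Hence $\E[ZU]\le\rho(U)+\beta(Z)\le K$ for $Z\in\Z$, and \eqref{dual} applies.
\end{proof}

The next lemma is the entropy conservation argument of \cite{CE}, whose short proof we recall. For $t\ge0$ and a vector $y$, write $\pi_{t,y}\propto e^{y\cdot x-t\|x\|^2/2}\pi$.

\begin{lemma}\label{lem:loc}
Let $\pi\propto e^{-F}\gamma$ with $F$ bounded. Suppose that $\|\Cov(\pi_{t,y})\|\le\chi(t)$ for all $y$ and $t\le T$, with $\chi$ integrable. Then $\CLS(\pi)\le e^{\int_0^T\chi}\sup_y\CLS(\pi_{T,y})$.
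\end{lemma}
\begin{proof}
It suffices to consider $Q=g\pi$ with $\log g$ smooth and bounded. Let $X\sim Q$ and $Y_t=tX+W_t$, with $W$ an independent Brownian motion. The law of $X$ given $Y_{[0,t]}$ is $Q_t:=Q_{t,Y_t}$. In its own filtration, $Y$ has as drift the mean $m(Q_t)$. Put $\pi_t:=\pi_{t,Y_t}$ and $\eta(t):=\E H(Q_t|\pi_t)$. The chain rule and Girsanov's theorem give
\[
H(Q|\pi)=\eta(t)+\frac12\int_0^t\E\|m(Q_s)-m(\pi_s)\|^2\d s.
\]
The log-Laplace transform of $\pi_t$ has Hessian at most $\chi(t)$. By entropy duality, $\|m(Q_t)-m(\pi_t)\|^2\le2\chi(t)H(Q_t|\pi_t)$. Hence $\eta'\ge-\chi\eta$, and $H(Q|\pi)\le e^{\int_0^T\chi}\eta(T)$. Finally, $\E I(Q_T|\pi_T)=\E\int\|\nabla\log g\|^2\d Q_T=I(Q|\pi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:key}}
The function $F(x):=\Phi(\sum_i\phi_i(x_i))$ is bounded. We may assume that $\overline H:=\frac12(H(Q^+|\pi)+H(Q^-|\pi))$ is finite. Let $\alpha$ be a uniform sign. Let $g_i(\cdot\,|\,\alpha,x_{<i})$ be the density, with respect to $\nu_i$, of the law of $x_i$ given $x_{<i}$ under $Q^\alpha$.

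\medskip\noindent\emph{Step 1: the coupling.} We construct random vectors $X$ and $Y$ recursively. Put $\mathcal F_i:=\sigma(\alpha,X_{\le i},Y_{\le i})$, and define the random densities
\[
g_i:=g_i(\cdot\,|\,\alpha,X_{<i}),\qquad\bar g_i:=\E[g_i\,|\,Y_{<i}].
\]
Given $\mathcal F_{i-1}$, draw $(X_i,Y_i)$ from a coupling of $g_i\nu_i$ and $\bar g_i\nu_i$. Steps 1--3 hold for any measurable choice of these couplings.

Given $\alpha$, the vector $X$ has law $Q^\alpha$. The law of $Y_j$ given $\mathcal F_{j-1}$ is $\bar g_j\nu_j$, which depends only on $Y_{<j}$. Applying this successively to $j>i$, we find that
\begin{equation}\label{causal}
Y_{>i}\text{ is independent of }(\alpha,X_{\le i})\text{ given }Y_{\le i}.
\end{equation}
In particular $Y$ is independent of $\alpha$. Its law $P$ has marginals $P_i=\E[g_i]\nu_i=\frac12(Q_i^++Q_i^-)$.

\medskip\noindent\emph{Step 2: the gain in entropy.} Let $\Gamma:=\sum_i\E H(g_i\nu_i|\bar g_i\nu_i)$. By the definition of $\bar g_i$,
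\[
\E H(g_i\nu_i|\nu_i)=\E H(g_i\nu_i|\bar g_i\nu_i)+\E H(\bar g_i\nu_i|\nu_i).
\]
Summing over $i$ and using the chain rule gives $\E H(Q^\alpha|\nu)=\Gamma+H(P|\nu)$. Thus $\Gamma$ is finite and
\begin{equation}\label{gain}
0\le H(P|\pi)=\overline H-\Gamma+\E F(Y)-\E F(X).
\end{equation}
Moreover $\E[g_i\nu_i|\alpha]=Q_i^\alpha$, and $\E[\bar g_i\nu_i|\alpha]=P_i$ by independence. Joint convexity of the relative entropy yields
\begin{equation}\label{JS}
\sum_iJ(Q_i^+,Q_i^-)=\sum_i\E H(Q_i^\alpha|P_i)\le\Gamma.
\end{equation}

\medskip\noindent\emph{Step 3: the loss in energy.} Let $\zeta_i:=\E[\phi_i(Y_i)-\phi_i(X_i)\,|\,Y]$. By \eqref{causal}, $\zeta_i$ is a function of $Y_{\le i}$. Also
\[
\E[\zeta_i\,|\,Y_{<i}]=\int\phi_i\,\big(\bar g_i-\E[g_i|Y_{<i}]\big)\d\nu_i=0,
\]
so the $\zeta_i$ are martingale differences in $\L^q$. By H\"older's inequality, the second derivative of $s\mapsto\|x+sy\|_q^2$ is at most $2(q-1)\|y\|_q^2$. Taylor's formula then gives the standard bound $\E\|\sum_i\zeta_i\|_q^2\le(q-1)\sum_i\E\|\zeta_i\|_q^2$. By Jensen's inequality conditionally on $Y$,
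\[
\E F(X)\ge\E\,\Phi\Big(\sum_i\phi_i(Y_i)-\sum_i\zeta_i\Big)\ge\E F(Y)-K\Big((q-1)\sum_i\E\|\zeta_i\|_q^2\Big)^{1/2}.
\]
Suppose now that the couplings satisfy, for some $\kappa$ and all $i$,
\begin{equation}\label{cost}
\E\|\zeta_i\|_q^2\le\kappa^2\,\E H(g_i\nu_i|\bar g_i\nu_i).
\end{equation}
Then \eqref{gain} gives $\Gamma\le\overline H+\eps\sqrt\Gamma$ with $\eps=K\kappa\sqrt{q-1}$. Hence $\sqrt\Gamma\le\overline H^{1/2}+\eps$, and \eqref{JS} shows that \eqref{key} holds with this $\eps$.

\medskip\noindent\emph{Step 4: the choice of coupling.} Take the maximal coupling, for which
\[
\P(X_i\ne Y_i\,|\,\mathcal F_{i-1},Y_i)=\big(1-g_i(Y_i)/\bar g_i(Y_i)\big)^+.
\]
We have $\|\zeta_i\|_q\le D\,\P(X_i\ne Y_i|Y_{\le i})$. Jensen's inequality and $((1-z)^+)^2\le2(z\log z-z+1)$ give
\[
\E\|\zeta_i\|_q^2\le D^2\,\E\int\big((1-g_i/\bar g_i)^+\big)^2\bar g_i\d\nu_i\le2D^2\,\E H(g_i\nu_i|\bar g_i\nu_i).
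\]
This is \eqref{cost} with $\kappa=\sqrt2D$.\qed

\subsection{Proof of Theorem \ref{thm:reg}}
We first turn \eqref{key} into a variance bound.

\begin{lemma}\label{lem:var}
Let $U=\sum_iu_i(x_i)$ have all exponential moments under $\pi$, let $s>0$, and let $Q^\pm\propto e^{\pm sU}\pi$. Suppose that this pair satisfies \eqref{key}, and that $\sum_i\Var_{P_i}(u_i)\le v$ for $P_i=\frac12(Q_i^++Q_i^-)$. Then
\[
\Var_\pi(U)\le s^{-2}\big(e^{vs^2+3\eps s\sqrt v}-1\big).
\]
\end{lemma}
\begin{proof}
Write $Q_i^\pm=(1\pm w_i)P_i$. From $(1+w)\log(1+w)+(1-w)\log(1-w)\ge w^2$ we get $\int w_i^2\d P_i\le2J(Q_i^+,Q_i^-)$. Since $\int w_i\d P_i=0$, the Cauchy--Schwarz inequality and \eqref{key} give
\[
\Delta:=\int U\d(Q^+-Q^-)=2\sum_i\int u_iw_i\d P_i\le\sqrt{8v}\,\big(\overline H^{1/2}+\eps\big).
\]
Therefore $s\Delta\le2\overline H+vs^2+3\eps s\sqrt v$. Let $U,U'$ be independent copies under $\pi$. Computing the two entropies, we obtain
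\[
s\Delta-2\overline H=\log\E\, e^{s(U-U')}=\log\E\cosh(s(U-U'))\ge\log\big(1+s^2\Var_\pi(U)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cov}
Under the assumptions of Theorem \ref{thm:reg}, put $\Theta:=\sqrt qK\Lambda$ and $\sigma:=(1+t)^{-1/2}$. For all $t$ and $y$ we have $\|\Cov(\mu_{t,y})\|\le C\sigma^2\Lambda\Theta^2$. If $\sigma\Lambda\le1$, then also
\[
\|\Cov(\mu_{t,y})\|\le\sigma^2\big(1+C(\Theta\sigma)^{1/3}+C(\Theta\sigma)^2\big).
\]
\end{lemma}
\begin{proof}
The substitution $r=\sigma^2y+\sigma x$ turns $\mu_{t,y}$ into a measure $\pi\propto e^{-F}\gamma$ as in Theorem \ref{thm:key}, with
\[
\phi_i(x_i)=\lambda f_i(\sigma^2y_i+\sigma x_i,S),\qquad\Phi(z)=\lambda d\,\rho\big(z/(\lambda d)\big)\ \text{ on }\{\|z\|_\infty\le\Lambda d\},\qquad D=2\Lambda.
\]
As a function of one block $x_i$, $F$ has oscillation at most $2\Lambda$ and Lipschitz constant at most $\ell:=\sigma\Lambda$. We bound the variance of $U=\sum_ia_i\cdot x_i$, with $\|a\|=1$, by Lemma \ref{lem:var} with some $s\le1$.

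The marginal $Q_i^\pm$ has density at most $e^{2\Lambda}$ with respect to $\mathcal N(\pm sa_i,\mathrm{Id})$. By (F2) it lies within $\W_2$-distance $2\sqrt\Lambda$ of this Gaussian. Hence $\int(a_i\cdot x_i)^2\d Q_i^\pm\le\|a_i\|^2(2+2\sqrt\Lambda)^2$, and we may take $v=16\Lambda$. Theorem \ref{thm:key} allows $\eps=3\Theta$. The choice $s=1/(\eps\sqrt v)$ gives $\Var_\pi(U)\le e^4v\eps^2$, which is the first claim.

Now let $\ell\le1$. The conditional densities $g_i$ of $Q^\pm$ satisfy $g_i(x)\le e^{(\ell+s)\|x-x'\|}g_i(x')$. This inequality is preserved by averaging, so it also holds for $\bar g_i$ and for the density of $P_i$. By (F3), the measures $\bar g_i\gamma$ and $P_i$ have log-Sobolev constants at most $e^{6(\ell+s)}\le e^{12}$. In particular we may take $v=e^{6(\ell+s)}$.

In Step 1 above, choose $\W_2$-optimal couplings, which can be done measurably \cite[Corollary 5.22]{Vi}. By (F2),
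\[
\E\|\zeta_i\|_q^2\le\ell^2\,\E\|X_i-Y_i\|^2\le2e^{12}\ell^2\,\E H(g_i\gamma|\bar g_i\gamma).
\]
By Step 3, \eqref{key} holds with $\eps=\sqrt2e^6\Theta\sigma\ge\ell$. If $\eps\ge1$, the choice $s=1/\eps$ gives $\Var_\pi(U)\le C\eps^2$. If $\eps<1$, take $s=\eps^{1/3}\ge\ell$. Then $v\le1+Cs$ and $vs^2+3\eps s\sqrt v\le s^2(1+Cs)$, so that $\Var_\pi(U)\le1+C\eps^{1/3}$.
\end{proof}

The function $F$ in this proof is $\sigma\Lambda\sqrt d$-Lipschitz. For fixed $d$, (F3) therefore gives $\sup_y\CLS(\mu_{T,y})\le(1+o(1))/(1+T)$ as $T\to\infty$. Apply Lemma \ref{lem:loc}, using the first bound of Lemma \ref{lem:cov} for $1+t\le\Lambda^2$ and the second one afterwards. The integral of the leading term $\sigma^2$ is at most $\log(1+T)$, and is cancelled by the factor $1/(1+T)$. Since $\sigma^2\d t=-2\d\sigma/\sigma$, letting $T\to\infty$ gives
\[
\log\CLS(\mu)\le C\Lambda\Theta^2\log\Lambda+C\int_0^{1/\Lambda}\big((\Theta\sigma)^{1/3}+(\Theta\sigma)^2\big)\frac{\mathrm d\sigma}\sigma\le CqK^2\Lambda^3\log(2\Lambda).
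\]
This proves Theorem \ref{thm:reg}.\qed

\subsection{Proof of Corollary \ref{cor:gibbs}}
We follow the spectral independence method of Anari, Liu and Oveis Gharan \cite{ALO}. Let $\pi'$ be $\pi$ conditioned on the coordinates outside a set $T$. Theorem \ref{thm:key} applies to $\pi'$ with uniform $\nu_i$ and $\eps=3\sqrt qK\Lambda$. Each marginal of $\pi'$ gives mass at least $e^{-2\Lambda}/|A|$ to each point. For centred functions $u_i$, Lemma \ref{lem:var} with $v=\sum_i\max u_i^2$ and $s=1/(\eps\sqrt v)$ thus gives
\[
\Var_{\pi'}\Big(\sum_{i\in T}u_i\Big)\le\eta\sum_{i\in T}\Var_{\pi'}(u_i),\qquad\eta:=e^{4+2\Lambda}\eps^2|A|.
\]
For $u_i=\E_{\pi'}[g|r_i]-\E_{\pi'}[g]$ we have $\sum_i\Var_{\pi'}(u_i)=\Cov_{\pi'}(g,\sum_iu_i)$. By the Cauchy--Schwarz inequality, $\sum_i\Var_{\pi'}(u_i)\le\eta\Var_{\pi'}(g)$.

Let $v_n$ be the average of $\E_\pi[\Var_\pi(g|r_{T^c})]$ over all $T$ of size $n$. The law of total variance gives $v_n-v_{n-1}\le\eta v_n/n$. With $n_0=\min\{d,\lceil2\eta\rceil\}$, it follows that $\Var_\pi(g)=v_d\le d^{2\eta}v_{n_0}$. If $|T|=n_0$, the density of $\pi'$ with respect to the uniform law lies between $e^{-2\Lambda n_0}$ and $e^{2\Lambda n_0}$. Comparison with the Efron--Stein inequality for the uniform law gives $v_{n_0}\le e^{4\Lambda n_0}\sum_i\E_\pi[\Var_\pi(g|r_{-i})]$.\qed

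\section{Rates for general law invariant convex risk measures}\label{sec:leb}
If $\P(E)<p_\rho(a)$, then $\rho(a1_E)\le1$ by monotonicity and law invariance. The definition of $\beta$ gives
\begin{equation}\label{tail}
\E[Z1_E]\le(1+3B)/a\qquad\text{for }Z\in\Z,\ \P(E)<p_\rho(a).
\end{equation}
The Lebesgue property clearly implies that $p_\rho(a)>0$ for all $a$. Conversely, if $p_\rho(a)>0$ for all $a$, then $\Z$ is uniformly integrable for every $B$ by \eqref{tail}, and the Lebesgue property follows from \eqref{dual}. This equivalence is classical, see \cite{JST}. The first assertion of Theorem \ref{thm:leb} therefore follows from $(i)$ and $(iii)$.

\subsection{Proof of Theorem \ref{thm:leb}$(i)$}
Set
\[
\kappa:=e^{-2\Lambda},\qquad\eps:=\frac\kappa{6(1+\Lambda)},\qquad\delta:=\frac\eps{6\Lambda},\qquad a:=\frac{1+3B}\delta,\qquad\tau:=\frac{24\Lambda}{\delta^2}.
\]
We may assume $p_\rho(a)>0$, and we put $z_0:=4/p_\rho(a)$.

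\medskip\noindent\emph{Step 1: finitely many scenarios.} Let $\mathcal G_n$ be finite $\sigma$-fields increasing to $\sigma(S)$. The payoffs $\E[f_i(\cdot,S)|\mathcal G_n]$ satisfy Assumption \ref{ass}. For each $r$, the risk $\rho(\E[f(r,S)|\mathcal G_n])$ is at most $L(r)$, and its lower limit is at least $L(r)$ by \eqref{dual} and martingale convergence. The densities of the Gibbs measures with respect to $\gamma$ thus converge boundedly, and log-Sobolev inequalities pass to the limit.

We may therefore assume that $S$ takes finitely many values, and we identify functions of $S$ with vectors. Since $\beta(\E[Z|S])\le\beta(Z)$, we may replace $\Z$ by the compact convex set $\Z_S$ of its $\sigma(S)$-measurable elements.

\medskip\noindent\emph{Step 2: regularization at a bounded cost.} Define $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=1_{\{z\le z_0\}}/(1+z)$. For a function $y$ of $S$, let
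\[
\Phi_\tau(y):=\max_{Z\in\Z_S}\big(\E[Zy]-\lambda d\,\beta(Z)-\tau\E[\psi(Z)]\big).
\]
We claim that maximizers $Z,Z'$ at points $y,y'$ satisfy
\begin{equation}\label{stab}
\|Z-Z'\|_1\le3\delta\qquad\text{if }\|y-y'\|_\infty\le2\Lambda.
\end{equation}
Compare both with their midpoint and add the two inequalities. Since $\beta$ is convex,
\[
\tau\,\E\Big[\psi(Z)+\psi(Z')-2\psi\Big(\frac{Z+Z'}2\Big)\Big]\le\frac12\E[(Z-Z')(y-y')]\le2\Lambda.
\]
The integrand on the left is non-negative. Outside $E:=\{Z+Z'>z_0\}$ it is at least $(Z-Z')^2/(4(1+Z+Z'))$. The Cauchy--Schwarz inequality gives $\E[|Z-Z'|1_{E^c}]\le(24\Lambda/\tau)^{1/2}=\delta$. By Markov's inequality $\P(E)\le p_\rho(a)/2$, so $\E[(Z+Z')1_E]\le2\delta$ by \eqref{tail}. This proves \eqref{stab}.

Let $\widetilde\Phi$ be the convolution of $\Phi_\tau$ with a smooth probability density supported in $\{\|y\|_\infty\le1\}$. It is smooth and convex, and $|\widetilde\Phi-\Phi_\tau|\le1$. Its derivative at $y$ is $w\mapsto\E[Z(y)w]$, where $Z(y)\in\Z_S$ is an average of maximizers at translates of $y$. Hence $Z(y)$ and $Z(y')$ still satisfy \eqref{stab}. Put
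\[
y(r):=\lambda\sum_if_i(r_i,S),\qquad\widetilde F(r):=\widetilde\Phi(y(r)),\qquad\widetilde\mu\propto e^{-\widetilde F}\gamma.
\]
Since $0\le\E[\psi(Z)]\le\log(1+z_0)$, \eqref{dual} and (F1) give
\begin{equation}\label{HS}
\CLS(\mu)\le e^2(1+z_0)^\tau\,\CLS(\widetilde\mu).
\end{equation}

\medskip\noindent\emph{Step 3: a Poincar\'e inequality for all tilts.} Let $\pi=\widetilde\mu_{t,\theta}\propto e^{-V}$. The part of $\nabla^2V$ coming from $\nabla^2\widetilde\Phi$ is positive semidefinite. Thus $\nabla^2V$ dominates the block diagonal matrix with blocks
\[
A_i(r):=(1+t)\mathrm{Id}+\lambda\E\big[Z(y(r))\nabla^2f_i(r_i,S)\big]\succeq(1+t-\Lambda)\mathrm{Id}.
\]
Fix $i$ and $r_{-i}$. Let $y^0$ be the value of $y(r)$ at $r_i=0$, and let $Z^0:=Z(y^0)$. Consider the measure $m\propto e^{-V_i}$ on $\R^k$ with
\[
V_i(r_i):=\tfrac{1+t}2\|r_i\|^2-\theta_i\cdot r_i+\lambda\E[Z^0f_i(r_i,S)].
\]
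By (F1) and (F2), $m$ has Poincar\'e constant at most $1/\kappa$. Since $\|y(r)-y^0\|_\infty\le2\Lambda$, convexity and \eqref{stab} give
\[
0\le\widetilde\Phi(y(r))-\widetilde\Phi(y^0)-\E[Z^0(y(r)-y^0)]\le6\Lambda\delta=\eps.
\]
Hence the conditional law $\pi^i$ of $r_i$ given $r_{-i}$ has a density between $e^{-\eps}$ and $e^\eps$ with respect to $m$. Moreover $A_i\succeq\nabla^2V_i-\eps\,\mathrm{Id}$ by \eqref{stab}, and $\nabla^2V_i+\Lambda\,\mathrm{Id}\succeq0$. For $g\in C_c^\infty$, (F4) applied to $m$ yields
\begin{align*}
&\int\big(\|\nabla_i^2g\|_{\mathrm{HS}}^2+\nabla_ig\cdot A_i\nabla_ig\big)\d\pi^i\\
&\quad\ge e^{-\eps}\int\big(\|\nabla_i^2g\|_{\mathrm{HS}}^2+\nabla_ig\cdot(\nabla^2V_i+\Lambda\,\mathrm{Id})\nabla_ig\big)\d m-(\Lambda+\eps)\int\|\nabla_ig\|^2\d\pi^i\\
&\quad\ge\big(e^{-2\eps}(\kappa+\Lambda)-\Lambda-\eps\big)\int\|\nabla_ig\|^2\d\pi^i.
\end{align*}
The last factor is at least $\kappa-3\eps(1+\Lambda)=\kappa/2$. Integrate in $r_{-i}$ and sum over $i$. By (F4), $\pi$ has Poincar\'e constant at most $2/\kappa$, and so $\|\Cov(\pi)\|\le2e^{2\Lambda}$.

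At time $T=\Lambda$ all tilts are $1$-strongly log-concave. Lemma \ref{lem:loc} gives $\CLS(\widetilde\mu)\le\exp(2\Lambda e^{2\Lambda})$. Together with \eqref{HS} and $1+z_0\le(2/p_\rho(a))^3$, this proves $(i)$.\qed

\subsection{Proof of Theorem \ref{thm:leb}$(ii)$, $(iii)$ and of Corollary \ref{cor:avar}}
All three lower bounds come from one portfolio. Let $\varphi(x):=\frac x2+\frac1\pi\sin\frac{\pi x}2$ for $|x|\le2$, and $\varphi(x):=\mathrm{sgn}(x)$ otherwise. This function is odd and $C^2$, and $|\varphi|,|\varphi'|,|\varphi''|\le1$. Let $S=(S_1,\dots,S_d)$ consist of independent uniform signs. Denoting averages over $i$ by a bar, set
\[
f_i(x,S):=b\big((S_i-\bar S)\varphi(x)+1-\varphi(x)^2\big),\qquad b:=B/6.
\]
Assumption \ref{ass} holds. With $z_i:=\varphi(r_i)$ and $v:=\frac1d\sum_i(z_i-\bar z)^2$, we have
\[
L(r)=\rho(Y)+b(1-\bar z^2-v),\qquad Y:=\frac bd\sum_iS_i(z_i-\bar z).
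\]
Both terms are non-negative, because $\rho(Y)\ge\E[Y]=0$. The function $L$ is even and vanishes on $\pm[2,\infty)^d$, and each of these two sets has $\gamma$-measure at least $e^{-4d}$.

Suppose that
\begin{equation}\label{barrier}
\lambda L\ge5\qquad\text{on }\{|\bar z|\le1/2\}.
\end{equation}
The odd function $g:=(-1)\vee(2\bar z)\wedge1$ satisfies $\|\nabla g\|^2\le\frac4d1_{\{|\bar z|\le1/2\}}$. By (F2),
\begin{equation}\label{low}
\CLS(\mu)\ge\frac{2e^{-4d}}{(4/d)e^{-5d}}=\frac d2\,e^d.
\end{equation}
To check \eqref{barrier}, let $|\bar z|\le1/2$. If $v\le1/2$, then $L\ge b/4$, which suffices in both cases below. If $v>1/2$, then $|z_i-\bar z|\le3/2$ implies
\begin{equation}\label{spread}
\frac13\le\frac1d\sum_i|z_i-\bar z|\le1,
\end{equation}
and it remains to bound $\rho(Y)$ from below.

\medskip\noindent\emph{General risk measures.} Let $B=18a$, so that $b=3a$, and let $\lambda\ge10$. Suppose that $12a\le2^d<1/p_\rho(a)$. Let $E$ be the event that $S_i$ is the sign of $z_i-\bar z$ for every $i$, with zero counted as positive. Then $\P(E)=2^{-d}>p_\rho(a)$. By \eqref{spread}, $Y$ equals a constant in $[a,3a]$ on $E$. Since $\E[Y]=0$, it follows that $\E[Y|1_E]\ge a1_E-6a2^{-d}$, and therefore
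\[
\rho(Y)\ge\rho(a1_E)-\tfrac12>\tfrac12.
\]
Thus \eqref{barrier} holds, and \eqref{low} gives $\CLS(\mu)\ge2^d$.

If the Lebesgue property fails, then $p_\rho(a)=0$ for some $a\ge1$ and all large $d$ are admissible. This proves $(iii)$. If $24a<1/p_\rho(a)<\infty$, the largest $d$ with $2^d<1/p_\rho(a)$ is admissible and satisfies $2^d\ge1/(2p_\rho(a))$. If $1/p_\rho(a)\le24a$, we use $f=0$, for which $\CLS(\mu)=1$. This proves $(ii)$.

\medskip\noindent\emph{The average value at risk.} Let $B=1$ and $d=mn$, with $m=\lfloor\log_2\frac1{1-u}\rfloor$ and $n=\lfloor(\lambda/130)^2\rfloor$. Split $Y=Y_1+\dots+Y_m$ into sums over blocks of $n$ indices. The $Y_j$ are independent and symmetric. Hence $Z:=\prod_j(1+\mathrm{sgn}\,Y_j)$, with $\mathrm{sgn}\,0=0$, is a density bounded by $2^m\le1/(1-u)$. Khintchine's inequality, the Cauchy--Schwarz inequality and \eqref{spread} give
\[
\AVaR_u(Y)\ge\E[ZY]=\sum_j\E|Y_j|\ge\frac b{d\sqrt{2n}}\sum_i|z_i-\bar z|\ge\frac1{26\sqrt n}\ge\frac5\lambda.
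\]
By \eqref{low}, $\CLS(\mu)\ge e^{d/4}$, which is the lower bound in Corollary \ref{cor:avar}. By H\"older's inequality, $\AVaR_u$ satisfies \eqref{R} with $K=(1-u)^{-1/q}$ for every $q$. Theorem \ref{thm:reg} with $q=2+\log\frac1{1-u}$, for which $K\le e$, gives the upper bound.\qed

\begin{remark}\label{rem:lip}
Under Assumption \ref{ass}$(i)$ alone, the Lebesgue property is not sufficient. Let $d_j:=8^j$, let $\mathcal Y_j$ be the grid of mesh $1/d_j$ in $[-1,1]^{d_j}$, and put $p_0:=1$ and $p_j:=p_{j-1}/(d_j|\mathcal Y_j|)$. The risk measure $\rho:=\sum_{l\ge1}2^{-l}\AVaR_{1-p_l}$ has the Lebesgue property.

Fix $j$ and $d=d_j$. Let $S$ take each value $y\in\mathcal Y_j$ with probability $p_j$, and put $f_i(x,y):=3-|\varphi(x)-y_i|-|\bar y|$. On the remaining event put $f_i:=0$. For $l<j$ we have $0\le\AVaR_{1-p_l}(f)\le3/d$. For $l\ge j$, $\AVaR_{1-p_l}(f)=\max_yf(r,y)$ lies within $2/d$ of $3-|\bar z|$. Up to a factor bounded in terms of $\lambda$, the measure $\mu$ is thus proportional to $e^{b_j|U|}\gamma$, where $U:=\sqrt d\,\bar z$ is odd and $1$-Lipschitz, and $b_j:=\lambda2^{1-j}\sqrt d\to\infty$.

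After normalization, this symmetric measure gives $\{|U|\le x\}$ a mass of at most $e^{-b_j}/\gamma(|U|\ge x+1)$. For every $x$ this tends to $0$, by the central limit theorem. Hence the variance of $U$ diverges, and $\CLS(\mu)\to\infty$ by (F1) and (F2).
\end{remark}

\section{Rate for the stochastic gradient algorithm}\label{sec:alg}
This section proves Theorem \ref{thm:alg}. We combine the one-step estimates of Durmus, Majewski and Miasojedow \cite{DMM} with the Moreau envelope argument of Davis and Drusvyatskiy \cite{DD}, carried out in Wasserstein space.

\medskip\noindent\emph{Step 1: the mini-batch risk measure.} Let $\|X\|_\infty\le B$. The expected $\W_1$-distance between the law of $X$ and its empirical measure is at most $B/\sqrt N$, as one sees by integrating the difference of the distribution functions. Law invariance and \eqref{dual} give, for every $z>0$,
\[
e_N\le zB/\sqrt N+2B\sup_{Z\in\Z}\E[Z1_{\{Z>z\}}].
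\]
Hence $e_N\to0$ by uniform integrability. Under \eqref{R}, the inequality $\W_q^q\le(2B)^{q-1}\W_1$ gives $e_N\le2KBN^{-1/(2q)}$, the rate found in \cite{BT}.

The functional $\rho^N(X):=\E[\rho_N(X^1,\dots,X^N)]$ is again a risk measure. It inherits \eqref{R} by Jensen's inequality. Let $X=a1_E$ with $a\ge1$. The empirical risk is always at most $a$, and by convexity it is at most $1/2$ when the frequency of $E$ is below $p_\rho(2a)$. Markov's inequality then gives $p_{\rho^N}(a)\ge p_\rho(2a)/(2a)$. By Theorem \ref{thm:leb}$(i)$, the constant $C_*:=\sup_NC_{\rho^N}(B,\lambda)\ge1$ is finite. Under \eqref{R} it obeys the bound \eqref{eq:reg}.

From now on let $F(r):=\lambda d\,\rho^N(f(r,S))$, $V:=F+\|\cdot\|^2/2$ and $\mu\propto e^{-V}$. Thus $\CLS(\mu)\le C_*$ and $|F/(\lambda d)-L|\le e_N$.

\medskip\noindent\emph{Step 2: one step of the chain.} Since $w_m$ is a probability vector, $\|G_m\|\le\Lambda\sqrt d$. The subgradient inequality and Assumption \ref{ass}$(ii)$ give, for all $r$,
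\begin{equation}\label{weak}
V(r)\ge V(X_m)+\E[G_m+X_m|X_m]\cdot(r-X_m)-\tfrac\Lambda2\|r-X_m\|^2.
\end{equation}
By \eqref{sgld}, $X_m$ is the sum of a centred Gaussian vector with covariance at most $2\,\mathrm{Id}$ and a vector of norm at most $\Lambda\sqrt d$. Let $\eta_m$ be its law, $v_m:=\int V\d\eta_m$ and $\Sigma:=d(k+\Lambda^2)$. Then $\E\|G_m+X_m\|^2\le8\Sigma$ and $|v_m|\le2\Sigma$.

Let $H(\pi|\mu)<\infty$, and let $\eta'$ be the law of $X_m-h(G_m+X_m)$. Couple $X_m$ optimally with $\pi$, independently of the new batch. Expanding the square and using \eqref{weak}, we get
\[
\W_2^2(\eta',\pi)\le(1+\Lambda h)\W_2^2(\eta_m,\pi)+2h\Big(\int V\d\pi-v_m\Big)+8\Sigma h^2.
\]
Let $\mathcal E(\pi):=\int\pi\log\pi$ be the entropy relative to Lebesgue measure. The Gaussian step satisfies $\W_2^2(\eta_{m+1},\pi)\le\W_2^2(\eta',\pi)+2h(\mathcal E(\pi)-\mathcal E(\eta_{m+1}))$ by \cite[Lemma 5]{DMM}. Therefore
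\begin{equation}\label{evi}
\W_2^2(\eta_{m+1},\pi)\le(1+\Lambda h)\W_2^2(\eta_m,\pi)+2h\big(H(\pi|\mu)-H(\eta_{m+1}|\mu)+v_{m+1}-v_m\big)+8\Sigma h^2.
\end{equation}

\medskip\noindent\emph{Step 3: the envelope.} Define
\[
\mathcal M_m:=\min_\pi\big(H(\pi|\mu)+\Lambda\W_2^2(\eta_m,\pi)\big)\le H(\eta_m|\mu).
\]
The minimum is attained, by weak compactness of the sublevel sets of the entropy and lower semicontinuity. Let $\pi_m$ be a minimizer and $\omega_m:=\W_2(\eta_m,\pi_m)$.

As in \cite{JKO}, compare $\pi_m$ with its image under $\mathrm{id}+s\zeta$, where $\zeta$ is a smooth compactly supported vector field. The distance to $\eta_m$ grows by at most $|s|\,\|\zeta\|_{\L^2(\pi_m)}$. Letting $s\to0$ from both sides gives
\[
\Big|\int(\nabla V\cdot\zeta-\mathrm{div}\,\zeta)\d\pi_m\Big|\le2\Lambda\omega_m\|\zeta\|_{\L^2(\pi_m)}.
\]
The differentiation is valid because $V$ is locally Lipschitz and $\pi_m$ has a density. By the Riesz representation theorem, $I(\pi_m|\mu)\le4\Lambda^2\omega_m^2$. The log-Sobolev inequality then gives $\mathcal M_m\le3C_*\Lambda^2\omega_m^2$.

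Use $\pi_m$ as a competitor for $\mathcal M_{m+1}$ and apply \eqref{evi}. Since $H(\pi_m|\mu)=\mathcal M_m-\Lambda\omega_m^2$ and $H(\eta_{m+1}|\mu)\ge\mathcal M_{m+1}$, we obtain
\[
(1+2\Lambda h)(\mathcal M_{m+1}-\mathcal M_m)\le-h\Lambda^2\omega_m^2+2\Lambda h(v_{m+1}-v_m)+8\Lambda\Sigma h^2.
\]
Put $\theta:=h/(6C_*)$ and $b:=2\Lambda h/(1+2\Lambda h)$. As $2\Lambda h\le1$, it follows that
\[
\mathcal M_{m+1}-bv_{m+1}\le(1-\theta)(\mathcal M_m-bv_m)+2\theta b\Sigma+8\Lambda\Sigma h^2.
\]
Iterating, and using $\mathcal M_0\le H(\gamma|\mu)\le2\Lambda d$, we find
\[
\mathcal M_M\le2\Lambda de^{-\theta M}+6b\Sigma+48C_*\Lambda\Sigma h\le\Lambda d\,\eps,\qquad\eps:=2e^{-t/(6C_*)}+60C_*(k+\Lambda^2)h.
\]

\medskip\noindent\emph{Step 4: the risk.} Let $F_*:=-\log\int e^{-F}\d\gamma$. For every $Q$,
\begin{equation}\label{gibbs}
\int F\d Q+H(Q|\gamma)=F_*+H(Q|\mu).
\end{equation}
The function $F$ is $\Lambda\sqrt d$-Lipschitz, so \eqref{gibbs} with $Q=\pi_M$ gives
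\[
\E F(X_M)\le F_*+H(\pi_M|\mu)+\Lambda\sqrt d\,\omega_M\le F_*+\Lambda d(\eps+\sqrt\eps).
\]
Since also $F\le F_*+2\Lambda d$, we have $\E F(X_M)\le F_*+2\Lambda d\sqrt\eps$ in all cases. For $\|r\|^2\le R^2d$, \eqref{gibbs} with $Q=\mathcal N(r,\Lambda^{-2}\mathrm{Id})$ gives
\[
F_*\le F(r)+d\sqrt k+R^2d/2+dk\log\Lambda.
\]
Divide by $\lambda d$, replace $F/(\lambda d)$ by $L$ twice, and minimize over $r$. This yields
\[
0\le\E[L(X_M)]-\overline\rho(f)\le2e_N+\frac{R^2+k\log(e\Lambda)}\lambda+2B\sqrt\eps.
\]
The last batch is independent of $X_M$, so $\E|\widetilde\rho(f)-L(X_M)|\le e_N$. Since $L(X_M)\ge\overline\rho(f)$, both bounds of Theorem \ref{thm:alg} follow.\qed

\begin{thebibliography}{99}
\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.
\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. \emph{Math. Finance} 9, 1999.
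\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BT} D. Bartl and L. Tangpi. Non-asymptotic rates for the estimation of risk measures. arXiv:2003.10479.
\bibitem{BP} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
\bibitem{CRW} F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 61, 2025.
\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem{CNZ} S. Chewi, A. Nitanda and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
\bibitem{CT} J. Chu and L. Tangpi. Non-asymptotic estimation of risk measures using stochastic gradient Langevin dynamics. arXiv:2111.12248.
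\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{DSZ} Y. Ding, S. Sabanis and Y. Zhang. Non-asymptotic analysis of SGLD with discontinuous stochastic gradients: a new route to portfolio CVaR minimization. arXiv:2611.00578.
\bibitem{DMM} A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{Eb} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{FS} H. F\"ollmer and A. Schied. \emph{Stochastic Finance}. 4th edition, De Gruyter, 2016.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273, 2017.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
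\bibitem{JST} E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.} 9, 2006.
\bibitem{Kook} Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu and M. Li. Sampling from the mean-field stationary distribution. \emph{COLT}, 2024.
\bibitem{Ma} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Mon} P. Monmarch\'e. Equivalence between $N$-particle log-Sobolev inequalities and non-linear Lojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.
\bibitem{RRT} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{SZ} S. Sabanis and Y. Zhang. A fully data-driven approach to minimizing CVaR for portfolio of assets via SGLD with discontinuous updating. arXiv:2007.01672.
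\bibitem{Vi} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Wang} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.
\end{thebibliography}
\end{document}
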